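# Online Regulation with the Safe Gradient Flow: Quadratic Growth Characterizes Low-Gain Exponential Stability under Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the loop formed by an exponentially stable plant with a constant unknown disturbance and a safe gradient flow controller for an input- and state-constrained steady-state problem. Chen, Cothren, Cortés and Dall'Anese proved local exponential stability under linear independence of the active gradients, strict complementarity, and sign conditions on the individual Hessians. We remove all three requirements. We assume that the input set is compact, that the controller's quadratic program is strictly feasible and has constant rank at the equilibria, and that the gain is below an explicit threshold. Then, from every admissible input and every plant state in a tube around the steady states, the loop approaches the set of critical points. Moreover, an equilibrium near which the data are $C^2$ is exponentially stable if and only if the cost grows quadratically there on the feasible set. The threshold does not involve the growth constant. Constant rank cannot be dropped: without it, a stable linear plant can make a minimizer with quadratic growth unstable for every gain.

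## I. Introduction

This paper asks which solutions of a constrained, possibly nonconvex, optimization problem are stabilized when an optimization flow is run in feedback with a dynamic plant. We study the controller of Chen, Cothren, Cortés and Dall'Anese [1], which respects input constraints at all times and enforces nonlinear state constraints at steady state. Their main result [1, Theorem 3.5] gives local exponential stability of a minimizer under three conditions: the linear independence constraint qualification (LICQ), strict complementarity, and positive semidefinite Hessians of all cost and constraint functions, that of the input cost being positive definite. These conditions exclude redundant active constraints, constraints that are just becoming active, and indefinite curvature. The theorem also requires the input to start near the minimizer, and its gain bound shrinks as the minimizer becomes ill-conditioned.

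*Literature review.* The controller is built on the safe gradient flow of [2]. For the flow without a plant, [2] proves convergence to critical points and asymptotic stability of isolated minimizers, and obtains exponential stability by linearization. Recent local exponential estimates for related flows [3], [4] still assume strict complementarity. Static plants are treated in [5], [6]. In particular, [5] proves for a discrete-time scheme under LICQ that all trajectories approach critical points and that asymptotically stable equilibria are strict local minimizers. For dynamic plants, [7] derives gain bounds for gradient controllers by adding the cost to a Lyapunov function of the plant, and [8] dispenses with timescale separation in problems without state constraints. The controller of [9] uses a plant model to enforce state constraints during transients. Its guarantees are asymptotic stability of optima interior to the state constraints, global under convexity and further hypotheses. Without a constant-rank condition, optimization-based controllers need not be Lipschitz [10].

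*Contributions.* We leave the controller of [1] unchanged. For an exponentially stable plant, a compact input set and a strictly feasible quadratic program (QP), we prove the following. The second-order statements assume $C^2$ data near the point considered.

*(a)* Suppose constant rank holds at the equilibria and the gain is below an explicit threshold. Then all trajectories starting in a tube around the steady states approach the critical set. An equilibrium is asymptotically stable exactly when it is a local minimizer and an isolated critical point, and exponentially stable exactly when quadratic growth holds (Theorem 3.4).

*(b)* We obtain a low-gain decay rate which, under constant rank, cannot be improved in general. Without constant rank, low gains still give exponential stability if the second-order sufficient condition holds for *every* multiplier and the barrier parameter is large (Theorem 3.5).

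*(c)* Suppose instead that *one* multiplier has negative curvature in a critical direction, the data are $C^3$, and only state constraints are active. Then some stable linear plant with the same steady-state problem destabilizes the point for all gains (Theorem 3.6). This can happen at a unique minimizer with quadratic growth.

The main tool is a Lyapunov function valid on the whole input set. It uses an envelope of the Lagrangian in the spirit of Fletcher's penalty [11] and the forward–backward envelope [12], combined with a plant Lyapunov function as in [7]. Its step size is chosen separately from that of the controller, and the two are compared by a monotonicity argument familiar from projection methods [13].

## II. Preliminaries and Problem Formulation

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_1$ is the 1-norm, and vector inequalities are entrywise. $J_g$ is the Jacobian of $g$, and $A_K$ is the submatrix of $A$ with rows in $K$. In proofs, $C$ and $\varepsilon$ are positive constants that may change from line to line. $P_{\mathcal C}$ is the projection onto a closed convex cone $\mathcal C$, whose polar cone is $\mathcal C^\circ$. Thus $p=P_{\mathcal C}(p+n)$ if and only if $p\in\mathcal C$, $n\in\mathcal C^\circ$ and $n^\top p=0$.

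*Plant model.* The plant is

$$\dot x=f(x,u,w),\tag{1}$$

where $x$ and $u$ range over open sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal U\subseteq\mathbb R^{n_u}$, and $f$ is locally Lipschitz. The disturbance $w$ is constant and unknown, and we omit it from the notation. The admissible inputs form a nonempty compact set $\mathcal U_c=\{u:\gamma(u)\le0\}\subset\mathcal U$. The input cost is $\phi(u)$, the state cost is $\psi(x)$, and the state constraints are $\ell(x)\le0$.

**Assumption 1** (*Steady-state map and smoothness*). There is $h:\mathcal U\to\mathcal X$ with $f(h(u),u)=0$, whose Jacobian $J_h$ does not depend on $w$. The maps $h,\phi,\psi,\ell,\gamma$ have locally Lipschitz first derivatives. □

For $\gamma$, [1] lists only continuous differentiability, but it relies on more to obtain a Lipschitz controller. We write $z=(x,u)$ and $\tilde x=x-h(u)$.

**Assumption 2** (*Plant stability*). There are $r_0,d_1,\dots,d_4>0$ and a $C^1$ function $W$ such that, on the tube $\mathcal T=\{z:u\in\mathcal U_c,\ \|\tilde x\|<r_0\}\subset\mathcal X\times\mathcal U$,

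$$d_1\|\tilde x\|^2\le W\le d_2\|\tilde x\|^2,\qquad \frac{\partial W}{\partial x}f\le-d_3\|\tilde x\|^2,\qquad \Big\|\frac{\partial W}{\partial u}\Big\|\le d_4\|\tilde x\|.\tag{2}$$

By [1, Lemma 2.1], this follows from the uniform exponential stability assumed in [1]. We fix any $\rho\in(0,r_0)$ and set

$$\Omega:=\{z\in\mathcal T:W(z)\le d_1\rho^2\}.$$

This set is compact and contains all $z$ with $u\in\mathcal U_c$ and $\|\tilde x\|\le\rho\sqrt{d_1/d_2}$.

*Target control problem.* The steady state should solve

$$\min_u\ \Phi(u):=\phi(u)+\psi(h(u))\quad\text{s.t.}\quad g(u):=\big(\ell(h(u)),\gamma(u)\big)\le0.\tag{3}$$

Let $L(u,\lambda)=\Phi(u)+\lambda^\top g(u)$, with $\nabla L$ taken in $u$. At a Karush–Kuhn–Tucker (KKT) point $u^*$, let $I$ be the active set and $\Lambda$ the set of multipliers. The critical cone is

$$\mathcal C:=\{v:\nabla\Phi(u^*)^\top v=0,\ \nabla g_i(u^*)^\top v\le0\text{ for }i\in I\}.$$

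*Quadratic growth* holds at $u^*$ if, for some $\varepsilon>0$, $\Phi(u)\ge\Phi(u^*)+\varepsilon\|u-u^*\|^2$ for all feasible $u$ near $u^*$.

Suppose the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $u^*$, so that $\Lambda$ is a compact polytope, and that $\Phi,g$ are $C^2$ near $u^*$. Define

$$H_\lambda:=\nabla^2L(u^*,\lambda),\qquad \mu:=\min\{v^\top H_\lambda v:\lambda\in\Lambda,\ v\in\mathcal C,\ \|v\|=1\},$$

with $\mu=+\infty$ if $\mathcal C=\{0\}$. We use two classical facts in this setting [14, Ch. 3]:

- **(F1)** If $\mu>0$, then quadratic growth holds at $u^*$.
- **(F2)** If $u^*$ is a local minimizer, then $\max_{\lambda\in\Lambda}v^\top H_\lambda v\ge0$ for all $v\in\mathcal C$.

*Problem (Characterization of stable solutions):* Determine which KKT points of (3) the controller of [1] stabilizes, for which gains, and from which initial conditions. □

## III. Controller and Stability Analysis

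### A. Safe gradient flow controller

Define

$$c(z)=\nabla\phi(u)+J_h(u)^\top\nabla\psi(x),\qquad A(z)=\begin{bmatrix}J_\ell(x)J_h(u)\\ J_\gamma(u)\end{bmatrix},\qquad b(z)=\begin{bmatrix}\ell(x)\\ \gamma(u)\end{bmatrix}.$$

For a barrier parameter $\beta>0$ and a gain $\eta>0$, the closed loop of [1] is

$$\dot x=f(x,u),\qquad \dot u=\eta F_\beta(z),\tag{4}$$

$$F_\beta(z):=\arg\min_\theta\big\{\tfrac12\|\theta+c(z)\|^2:\ A(z)\theta+\beta b(z)\le0\big\}.\tag{5}$$

We write $\bar F(u):=F_\beta(h(u),u)$. When $x=h(u)$, the data $(c,A,b)$ equal $(\nabla\Phi,J_g,g)$.

**Assumption 3** (*Strict feasibility*). For each $z\in\Omega$ there is $\theta$ with $A(z)\theta+b(z)<0$. □

**Assumption 4** (*Constant rank at equilibria*). For each KKT point $u^*$ and each $K\subseteq I$, the rank of $A_K(z)$ is constant near $z^*:=(h(u^*),u^*)$. □

Both follow from [1, Assumption 5], which imposes MFCQ and constant rank on (5) at every point. Assumption 4 holds, for example, if LICQ holds at the KKT points or if $h,\ell,\gamma$ are affine. Solutions of (4) need not be unique under our assumptions, and our convergence and stability guarantees apply to all of them.

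**Proposition 3.1** (*Well-posedness and invariance*). Let Assumptions 1–3 hold.

(i) $F_\beta$ is defined and continuous near $\Omega$, and the multipliers of (5) are bounded on $\Omega$.

(ii) MFCQ holds at all feasible points of (3). The equilibria of (4) in $\Omega$ form the set $\mathcal E=\{(h(u^*),u^*):u^*\text{ is a KKT point}\}$, and at each of them the multiplier set of (5) is $\Lambda$.

(iii) Let $M_F>0$ bound $\|F_\beta\|$ on $\Omega$. If

$$\eta<\eta_0:=\frac{d_3\,\rho\sqrt{d_1/d_2}}{d_4M_F},$$

then solutions starting in $\Omega$ exist and remain in $\Omega$ for all $t\ge0$. △

Choose $R$ strictly larger than the supremum of $\|\lambda\|_1$ over the multipliers of (5) at the points $(h(u),u)$, $u\in\mathcal U_c$. Let $\Delta:=\{\lambda\ge0:\|\lambda\|_1\le R\}$. By compactness there is $\Gamma>0$ such that each point of $\mathcal U_c$ is the center of a ball on which $\nabla L(\cdot,\lambda)$ is $\Gamma$-Lipschitz for all $\lambda\in\Delta$. Set

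$$\sigma:=\min\{1,\beta/(2\Gamma)\},\qquad \tau:=\sigma^2/\beta,$$

so that $\tau\Gamma\le\sigma/2\le1/2$.

**Proposition 3.2** (*Sensitivity to the plant error*). Under Assumptions 1–4 there is $\ell_F>0$ such that

$$\|F_\beta(z)-\bar F(u)\|\le\ell_F\|\tilde x\|+\tfrac{\sigma}{6}\|\bar F(u)\|\qquad\text{for all }z\in\Omega.\tag{6}$$

If $F_\beta$ is Lipschitz in $x$, as in [1], that Lipschitz constant can serve as $\ell_F$.

### B. Stability analysis

Define

$$\Psi(u):=\max_{\lambda\in\Delta}\Big\{L(u,\lambda)-\frac\tau2\|\nabla L(u,\lambda)\|^2\Big\},\qquad V(z):=\Psi(u)+\frac{\ell_F}{\sigma d_4}W(z),\tag{7}$$

and the gain thresholds

$$\eta_1:=\frac{\sigma d_3}{11\,d_4\ell_F},\qquad \eta^*:=\min\{\eta_0,\eta_1\}.$$

**Lemma 3.3** (*Lyapunov function*). Let Assumptions 1–4 hold and $0<\eta<\eta^*$. Along every solution in $\Omega$, for almost all $t$,

$$\dot V\le-\frac{\eta}{16}\|\bar F(u)\|^2-11(\eta_1-\eta)\frac{\ell_F^2}{\sigma^2}\|\tilde x\|^2.\tag{8}$$

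Stability is understood relative to $\Omega$. In particular, $z^*$ is *exponentially stable with rate* $\omega>0$ if, for some $k$, all solutions starting in $\Omega$ close to $z^*$ satisfy

$$\|z(t)-z^*\|\le k\,e^{-\omega t}\|z(0)-z^*\|\qquad\text{for all }t\ge0.\tag{9}$$

**Theorem 3.4** (*Convergence and characterization of stability*). Let Assumptions 1–4 hold, let $\beta>0$ be arbitrary, and let $0<\eta<\eta^*$.

(i) Every solution starting in $\Omega$ approaches $\mathcal E$. If there are finitely many KKT points, it converges to a point of $\mathcal E$.

(ii) An equilibrium $z^*\in\mathcal E$ is asymptotically stable if and only if $u^*$ is a local minimizer and an isolated KKT point of (3).

(iii) If $\Phi,g$ are $C^2$ near $u^*$, then

$$z^*\text{ is exponentially stable}\iff\text{quadratic growth holds at }u^*\iff\mu>0.$$

(iv) Suppose the equivalent conditions in (iii) hold, and let $\mathcal D\subseteq\Omega$ be a compact forward-invariant set whose only equilibrium is $z^*$. Then there are $k,\omega>0$ such that (9) holds for all $z(0)\in\mathcal D$. If $u^*$ is the only KKT point, one may take $\mathcal D=\Omega$. △

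The Hessian conditions of [1] give $H_\lambda\succ0$ and hence $\mu>0$, so (iii) covers every minimizer treated there. For a convex $C^2$ problem with strongly convex cost, (iv) gives exponential convergence on all of $\Omega$, including from inputs that violate the steady-state constraints. In nonconvex problems, $\mathcal D$ can be any connected component of a sublevel set of $V$ in $\Omega$ whose only equilibrium is $z^*$.

The gain bound in [1] is at most proportional to the ratio between the slowest decay rate of the linearized flow at $u^*$ and the Lipschitz constant of $\bar F$. The threshold $\eta^*$ has no such factor and serves all equilibria at once. It is not necessarily larger on well-conditioned problems, and the constants $k,\omega$ in Theorem 3.4 are not explicit. The next result supplies a rate for small gains.

### C. Decay rate and the role of constant rank

**Theorem 3.5** (*Low-gain rate*). Let Assumptions 1–3 hold. Let $u^*$ be a KKT point near which $\Phi,g$ are $C^2$, and suppose $\mu>0$. With $\Gamma_*:=\max_{\lambda\in\Lambda}\|H_\lambda\|$, define

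$$\kappa^*:=\begin{cases}\min\{\beta,\mu\}&\text{if the rank condition of Assumption 4 holds at }z^*\text{, or }\mathcal C\text{ is a subspace},\\ \min\{\beta,\ \mu-\Gamma_*^2/(4\beta)\}&\text{otherwise.}\end{cases}$$

If $0<\kappa<\kappa^*$, then for all sufficiently small $\eta>0$ the equilibrium $z^*$ is exponentially stable with rate $\eta\kappa$. △

The cone $\mathcal C$ is a subspace whenever some multiplier is strictly complementary. In every case $\kappa^*>0$ once $\beta>\Gamma_*^2/(4\mu)$. Without constant rank, $\mu>0$ is stronger than quadratic growth. The following result shows why all multipliers matter.

**Theorem 3.6** (*A destabilizing plant*). Let $\Phi,g$ be $C^3$. Let $u^*$ be a KKT point of (3) at which MFCQ holds, no input constraint is active, and $\mu<0$. Then there are a linear plant of order $n_u+1$ with Hurwitz state matrix and functions $\phi,\psi,\ell$ such that:

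(i) Assumptions 1–2 hold, and the steady-state problem has the same $\Phi$ and $g$;

(ii) for every $\beta>0$ and $\eta>0$, the controller is well defined near $z^*$, and $z^*$ is unstable. △

## IV. Proofs

The KKT conditions of (5), which are necessary and sufficient for $F=F_\beta(z)$, are

$$F+c+A^\top\lambda=0,\qquad \lambda\ge0,\qquad AF+\beta b\le0,\qquad \lambda^\top(AF+\beta b)=0.\tag{10}$$

By (2), solutions in $\Omega$ satisfy

$$\dot W\le-d_3\|\tilde x\|^2+d_4\|\tilde x\|\|\dot u\|.\tag{11}$$

### (a) Proof of Proposition 3.1

Given $z_0\in\Omega$, Assumption 3 provides $\bar\theta$ such that all entries of $A(z)\bar\theta+\beta b(z)$ are at most $-\varepsilon$ for $z$ near $z_0$. So (5) has a unique solution $F$ there. For any multiplier $\lambda$, $F$ minimizes the Lagrangian of (5), whence

$$0\le\tfrac12\|F+c\|^2\le\tfrac12\|\bar\theta+c\|^2-\varepsilon\|\lambda\|_1.$$

Thus $\lambda$ and $F=-c-A^\top\lambda$ are locally bounded. Limits of solutions of (10) solve (10), so uniqueness of $F$ gives continuity. Compactness of $\Omega$ completes (i).

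At a feasible $u$, Assumption 3 at $(h(u),u)$ gives $\nabla g_i(u)^\top\theta<0$ for all active $i$, which is MFCQ. If $f(x,u)=0$ in $\Omega$, then (2) forces $\tilde x=0$. With $\tilde x=0$ and $F=0$, the conditions (10) are the KKT conditions of (3). This proves (ii).

The last block of constraints in (5) gives $\frac{d}{dt}\gamma(u)\le-\eta\beta\gamma(u)$, so $u(t)$ stays in $\mathcal U_c$. At points of $\Omega$ with $W=d_1\rho^2$ we have $\|\tilde x\|\ge\rho\sqrt{d_1/d_2}$, and (11) gives

$$\dot W\le-\|\tilde x\|\big(d_3\|\tilde x\|-\eta d_4M_F\big)<0.$$

Solutions, which exist by Peano's theorem, therefore cannot leave the compact set $\Omega$ and extend to all $t\ge0$. ∎

### (b) Proof of Proposition 3.2

We first recall the standard argument that $F_\beta$ is Lipschitz near each $z^*\in\mathcal E$. On a small ball around $z^*$, only constraints in $I$ can be active in (5). At each $z$ in this ball, Carathéodory's theorem gives a multiplier whose support $K\subseteq I$ indexes linearly independent rows of $A(z)$. By (10),

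$$F_\beta(z)=F_K(z):=-c+A_K^\top(A_KA_K^\top)^{-1}(A_Kc-\beta b_K),\tag{12}$$

with $F_\emptyset=-c$. By Assumption 4, each such $A_K$ has full row rank on the whole ball, so $F_K$ is Lipschitz on a smaller ball. A continuous selection of finitely many Lipschitz functions on a convex set is Lipschitz [15, Sec. 4.1]. Hence $F_\beta$ is Lipschitz near $z^*$.

If (6) failed for every $\ell_F$, there would be $z_j\in\Omega$ with

$$\|F_\beta(z_j)-\bar F(u_j)\|>j\|\tilde x_j\|+\tfrac\sigma6\|\bar F(u_j)\|.$$

The left side is bounded, so $\tilde x_j\to0$, and along a subsequence $z_j\to(h(\bar u),\bar u)$. By continuity the left side tends to zero, so $\bar F(\bar u)=0$. The limit therefore lies in $\mathcal E$, and the inequality contradicts the Lipschitz property near it. ∎

### (c) Proof of Lemma 3.3

Fix $u\in\mathcal U_c$. Let $\lambda_u$ be a maximizer in (7) and put $D:=-\nabla L(u,\lambda_u)$. First-order optimality of $\lambda_u$ reads

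$$(\lambda-\lambda_u)^\top\big(g(u)+\tau J_g(u)D\big)\le0\qquad\text{for all }\lambda\in\Delta.\tag{13}$$

*Step 1: comparison of $D$ and $\bar F$.* Let $\bar\lambda\in\Delta$ be a multiplier of (5) at $(h(u),u)$. By (10), $\bar F=-\nabla L(u,\bar\lambda)$ and

$$(\lambda_u-\bar\lambda)^\top(g+J_g\bar F/\beta)\le0.$$

Add (13) with $\lambda=\bar\lambda$, and use $J_g^\top(\bar\lambda-\lambda_u)=D-\bar F$ and $\tau\beta=\sigma^2$. The result is $(D-\bar F)^\top(\sigma^2D-\bar F)\le0$. Since $\sigma\le1$,

$$\sigma^2\|D\|^2+\|\bar F\|^2\le(1+\sigma^2)D^\top\bar F\le2D^\top\bar F.\tag{14}$$

*Step 2: derivative of $\Psi$.* The function $\Psi$ is locally Lipschitz, being a maximum of uniformly locally Lipschitz functions. For $u'$ near $u$, using $\lambda_u$ as a candidate in the definition of $\Psi(u')$ gives

$$\begin{aligned}\Psi(u)-\Psi(u')&\le L(u,\lambda_u)-L(u',\lambda_u)+\tfrac\tau2\big(\|\nabla L(u',\lambda_u)\|^2-\|D\|^2\big)\\&\le-D^\top(u-u')+\tau\Gamma\|D\|\|u-u'\|+C\|u-u'\|^2.\end{aligned}$$

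Take $u=u(t)$ and $u'=u(t-\delta)$, divide by $\delta$, and let $\delta\downarrow0$. For almost all $t$,

$$\dot\Psi\le-D^\top\dot u+\tfrac\sigma2\|D\|\|\dot u\|.\tag{15}$$

*Step 3: interconnection.* Put $a=\sigma\|D\|$, $r=\|\bar F\|$ and $s=\ell_F\|\tilde x\|/\sigma$. By (6), $\dot u=\eta(\bar F+e)$ with $\|e\|\le\sigma(s+r/6)$. From (14) and (15),

$$\begin{aligned}\dot\Psi/\eta&\le-\tfrac12(a^2+r^2)+\tfrac12ar+\tfrac32a\big(s+\tfrac r6\big)\\&\le-\tfrac12r^2+\tfrac12\big(\tfrac34r+\tfrac32s\big)^2=-\tfrac7{32}r^2+\tfrac98rs+\tfrac98s^2,\end{aligned}\tag{16}$$

where the second line maximizes over $a$. Since $\|\dot u\|\le\eta(\frac76r+s)$, inequality (11) gives

$$\frac{\ell_F}{\sigma d_4}\dot W\le-11\eta_1s^2+\eta s\big(\tfrac76r+s\big).$$

Adding the two estimates,

$$\dot V\le\eta\big(-\tfrac7{32}r^2+\tfrac{55}{24}rs+\tfrac{17}8s^2\big)-11\eta_1s^2.$$

Now (8) follows from $\frac{55}{24}rs\le\frac5{32}r^2+\frac{605}{72}s^2$ and $\frac{605}{72}+\frac{17}8<11$. ∎

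### (d) Two local lemmas

Throughout this part, Assumptions 1–3 hold, $u^*$ is a KKT point, $\Phi^*=\Phi(u^*)$, and $\tilde u=u-u^*$.

**Lemma 4.1** (*Bounds on the envelope*).

(i) $\Psi\le\Phi$ on the feasible set, and $\Psi(u^*)=\Phi^*$.

(ii) $\Psi(u)\le\Phi^*+C\|\tilde u\|^2$ for $u\in\mathcal U_c$ near $u^*$.

(iii) If $u^*$ is a strict local minimizer of (3), then $\Psi(u)>\Phi^*$ for $u\in\mathcal U_c\setminus\{u^*\}$ near $u^*$. If quadratic growth holds, then $\Psi(u)\ge\Phi^*+\varepsilon\|\tilde u\|^2$ for such $u$. △

*Proof.* At feasible points $L\le\Phi$. Choosing $\lambda\in\Lambda\subset\Delta$ in (7) gives $\Psi(u^*)\ge\Phi^*$. This proves (i).

For (ii), we have

$$\Phi^*\ge L(u^*,\lambda_u)\ge L(u,\lambda_u)-\|D\|\|\tilde u\|-\tfrac\Gamma2\|\tilde u\|^2.$$

Since $\Psi(u)=L(u,\lambda_u)-\frac\tau2\|D\|^2$, Young's inequality gives $\Psi(u)\le\Phi^*+\frac12(\tau^{-1}+\Gamma)\|\tilde u\|^2$.

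For (iii), let $u'=u+\tau D$. By (14), $\|D\|\le2\|\bar F(u)\|/\sigma^2$, so $u'\to u^*$ as $u\to u^*$. By (13), the affine function $\lambda\mapsto L(u,\lambda)+\tau\nabla L(u,\lambda)^\top D$ is maximized over $\Delta$ at $\lambda_u$, where it equals $\Psi(u)-\frac\tau2\|D\|^2$. Hence

$$L(u',\lambda)\le\Psi(u)-\tfrac\tau2(1-\tau\Gamma)\|D\|^2\qquad\text{for all }\lambda\in\Delta.$$

Maximizing over $\lambda$ and writing $\nu=\max\{0,\max_ig_i(u')\}$, we obtain

$$\Psi(u)\ge\Phi(u')+R\nu+\|u'-u\|^2/(4\tau).\tag{17}$$

We now move $u'$ into the feasible set. By MFCQ and linear programming duality,

$$\min\{\nabla\Phi(u^*)^\top\xi:\ \nabla g_i(u^*)^\top\xi\le-1\text{ for }i\in I\}=\max_{\lambda\in\Lambda}\|\lambda\|_1<R.$$

Scaling a minimizer by a factor slightly above one gives $\xi$ and $R'<R$ such that $\nabla g_i^\top\xi\le-1$ for $i\in I$ and $\nabla\Phi^\top\xi\le R'$ on a ball around $u^*$. For $u$ near $u^*$, the point $\hat u=u'+\nu\xi$ is then feasible and satisfies $\Phi(\hat u)\le\Phi(u')+R'\nu$. Also $\nu\to0$ and $\hat u\to u^*$ as $u\to u^*$. Using $\nu\ge\nu^2$ in (17),

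$$\Psi(u)\ge\Phi(\hat u)+(R-R')\nu^2+\|u'-u\|^2/(4\tau)\ge\Phi(\hat u)+\varepsilon\|\hat u-u\|^2.$$

At a strict local minimizer, the right side exceeds $\Phi^*$ unless $u=\hat u=u^*$. Under quadratic growth it is at least $\Phi^*+\varepsilon(\|\hat u-u^*\|^2+\|\hat u-u\|^2)\ge\Phi^*+\frac\varepsilon2\|\tilde u\|^2$. ∎

The controller need not be differentiable at $z^*$. In place of a Jacobian, we use the Lipschitz, positively homogeneous maps

$$G_\lambda(v):=\beta\big(P_{\mathcal C}(v-H_\lambda v/\beta)-v\big),\qquad\lambda\in\Lambda.$$

**Lemma 4.2** (*First-order expansion*). Let $\Phi,g$ be $C^2$ near $u^*$.

(i) For each $z\in\Omega$ near $z^*$ there is $\lambda=\lambda(z)\in\Lambda$ such that, as $z\to z^*$,

$$\|F_\beta(z)-G_\lambda(\tilde u)\|\le C\|\tilde x\|+o(1)\|\tilde u\|.\tag{18}$$

(ii) If the rank condition of Assumption 4 holds at $z^*$, then $G_\lambda$ does not depend on $\lambda\in\Lambda$, and neither does $v^\top H_\lambda v$ for $v\in\mathcal C$. △

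*Proof.* (i) Write $F=F_\beta(z)$. Let $\hat\lambda$ be a multiplier of (5) and $K$ its active set, so that $K\subseteq I$ near $z^*$. There is $\lambda\in\Lambda$ supported in $K$ with $\hat\lambda-\lambda=o(1)$. Indeed, any sequence $z_j\to z^*$ has a subsequence along which $K$ is constant and $\hat\lambda$ converges, and by (10) the limit lies in $\Lambda$ and is supported in $K$.

Let $\mathsf r$ denote any term of norm at most $C\|\tilde x\|+o(1)(\|\tilde u\|+\|F\|)$. The data $(c,A,b)(z)$ differ from $(\nabla\Phi,J_g,g)(u)$ by $O(\|\tilde x\|)$. Put $p=\tilde u+F/\beta$ and $n=\nabla L(u^*,\hat\lambda)$. Taylor expansion of (10) gives

$$F+H_\lambda\tilde u+n=\mathsf r,\qquad \nabla g_i(u^*)^\top p=\mathsf r\ \ (i\in K),\qquad \nabla g_i(u^*)^\top p\le\mathsf r\ \ (i\in I).$$

By Hoffman's bound [16], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints. There are finitely many sets $K$, so there is $\hat p=p+\mathsf r$ with $\nabla g_i(u^*)^\top\hat p=0$ on $K$ and $\nabla g_i(u^*)^\top\hat p\le0$ on $I$.

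Since $\lambda\in\Lambda$ is supported in $K$, we get $\nabla\Phi(u^*)^\top\hat p=0$, so $\hat p\in\mathcal C$. From $n=\nabla\Phi(u^*)+\sum_{i\in K}\hat\lambda_i\nabla g_i(u^*)$ we get $n\in\mathcal C^\circ$ and $n^\top\hat p=0$. Therefore

$$\hat p=P_{\mathcal C}(\hat p+n/\beta)=P_{\mathcal C}(\tilde u-H_\lambda\tilde u/\beta+\mathsf r).$$

Projections are nonexpansive, so $F=G_\lambda(\tilde u)+\mathsf r$. Absorbing the term $o(1)\|F\|$ gives $\|F\|\le C(\|\tilde u\|+\|\tilde x\|)$, and (18) follows.

(ii) Let $\lambda,\lambda'\in\Lambda$, and now let $K$ be the union of their supports. Each $\nabla g_i(u^*)$ with $i\in K$ is orthogonal to $\mathcal C$. The $C^1$ matrix $(J_g(u))_K$ has constant rank, so the orthogonal projector onto the kernel of its transpose is $C^1$. Applying this projector to $(\lambda-\lambda')_K$ gives a $C^1$ function $\alpha$ with

$$\sum_{i\in K}\alpha_i(u)\nabla g_i(u)=0,\qquad\alpha(u^*)=(\lambda-\lambda')_K.$$

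Differentiating at $u^*$ in any direction $v$ shows that $(H_\lambda-H_{\lambda'})v$ lies in the span of these gradients. It is therefore orthogonal to $\mathcal C$. Adding such a vector changes neither projections onto $\mathcal C$ nor inner products with elements of $\mathcal C$. ∎

### (e) Proof of Theorem 3.4

The function $S(z):=\|\bar F(u)\|^2+\|\tilde x\|^2$ is continuous on $\Omega$ and vanishes exactly on $\mathcal E$. By (8) and (6), for the fixed gain $\eta$,

$$\dot V\le-\varepsilon S,\qquad\|\dot u\|^2\le CS.\tag{19}$$

*Part (i).* Since $V$ is bounded on $\Omega$, the function $S(z(t))$ is integrable. It is uniformly continuous because $\dot z$ is bounded and $\Omega$ is compact. By Barbalat's lemma [17] it tends to zero, so $z(t)$ approaches $\mathcal E$. The limit set is connected, which gives the second claim.

*Part (ii).* Let $u^*$ be a local minimizer and an isolated KKT point. It is a strict local minimizer, since nearby feasible points of equal cost would be local minimizers, hence KKT points by MFCQ. By Lemma 4.1 and (2), $V-\Phi^*$ is positive definite at $z^*$ in $\Omega$. Thus (19) gives stability. Attractivity follows from (i), because $z^*$ is isolated in $\mathcal E$.

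The converse follows the reasoning used for static plants in [5]. If $z^*$ is asymptotically stable, it is isolated in $\mathcal E$. For a feasible $u_0$ near $u^*$, a solution from $(h(u_0),u_0)$ tends to $z^*$. Lemma 4.1(i) and (19) give

$$\Phi(u_0)-\Phi^*\ge V(z(0))-V(z^*)\ge\varepsilon\int_0^\infty\|\dot u\|^2\,dt\ge0.\tag{20}$$

So $u^*$ is a local minimizer.

*Part (iii).* We prove three implications.

Suppose $z^*$ is exponentially stable. The solutions used in (20) have $\|z(0)-z^*\|\le C\|u_0-u^*\|$. By (9), there is $T$ independent of $u_0$ with $\|u(T)-u^*\|\le\frac12\|u_0-u^*\|$. The Cauchy–Schwarz inequality gives

$$\int_0^T\|\dot u\|^2dt\ge\frac{\|u(T)-u_0\|^2}{T}\ge\frac{\|u_0-u^*\|^2}{4T}.$$

Together with (20), this is quadratic growth.

Suppose quadratic growth holds. Then $u^*$ locally minimizes $\Phi(u)-\varepsilon\|\tilde u\|^2$ on the feasible set, with the same $\Lambda$ and $\mathcal C$. By (F2), $\max_{\lambda\in\Lambda}v^\top H_\lambda v\ge2\varepsilon\|v\|^2$ on $\mathcal C$. Lemma 4.2(ii) gives $\mu\ge2\varepsilon$.

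Suppose $\mu>0$. If $G_\lambda(v)=0$, then $v\in\mathcal C$ and $v^\top H_\lambda v=0$, so $v=0$. Homogeneity and compactness give $\|G_\lambda(v)\|\ge\varepsilon\|v\|$. Then (18) with $\tilde x=0$ gives $\|\bar F(u)\|\ge\varepsilon\|\tilde u\|$ near $u^*$. Locally, $\|z-z^*\|$ is comparable to $\|\tilde u\|+\|\tilde x\|$. By (F1), Lemma 4.1 and (2), for $z\in\Omega$ near $z^*$,

$$\varepsilon\|z-z^*\|^2\le V(z)-\Phi^*\le C\|z-z^*\|^2,\qquad S(z)\ge\varepsilon\|z-z^*\|^2.\tag{21}$$

With (19), this yields $\dot V\le-\varepsilon(V-\Phi^*)$ near $z^*$, and (9) follows.

*Part (iv).* By (i), all solutions in $\mathcal D$ converge to $z^*$. On $\mathcal D\setminus\{z^*\}$ we have $S>0$, so (19) gives $V>\Phi^*$ there. By compactness, (21) extends to all of $\mathcal D$ with new constants. The preceding argument then applies on $\mathcal D$. ∎

### (f) Proof of Theorem 3.5

Fix $\kappa<\kappa_1<\kappa_2<\kappa^*$ and take $\eta<\eta_0$. In this proof, $C$ and $\varepsilon$ do not depend on $\eta$.

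*Step 1: decay on the critical cone.* We claim that there is a symmetric matrix $Q$ such that

$$y^\top Qy\ge\varepsilon\|y\|^2,\qquad y^\top QG_\lambda(y)\le-\kappa_2\,y^\top Qy\qquad\text{for all }y\in\mathcal C,\ \lambda\in\Lambda.\tag{22}$$

Write $G=G_\lambda(y)$, $p=y+G/\beta$ and $n=-(G+H_\lambda y)$. By the definition of $G_\lambda$, we have $p\in\mathcal C$, $n\in\mathcal C^\circ$ and $n^\top p=0$.

Under constant rank, Lemma 4.2(ii) lets us work with one fixed $\lambda$. Take $Q=H_\lambda-\kappa_2\mathrm{Id}$, which satisfies the first inequality because $\kappa_2<\mu$. Put $q=G+\kappa_2y=\beta p-(\beta-\kappa_2)y$. Then $n^\top q\ge0$ and $Qy=-n-q$. Hence $y^\top Qq=-n^\top q-\|q\|^2\le0$, which is the second inequality.

In the other cases take $Q=\mathrm{Id}$. If $\mathcal C$ is a subspace, then $n^\top y=0$, so $y^\top G=-y^\top H_\lambda y\le-\mu\|y\|^2$. For a general cone, $n^\top p=0$ gives

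$$y^\top G=-y^\top H_\lambda y-\frac{\|G\|^2+G^\top H_\lambda y}{\beta}\le-\Big(\mu-\frac{\Gamma_*^2}{4\beta}\Big)\|y\|^2.$$

This proves (22), which is trivial when $\mathcal C=\{0\}$.

*Step 2: decay on the whole space.* Consider $\dot v=G_{\lambda(t)}(v)$, where $\lambda(\cdot)$ is piecewise constant with values in $\Lambda$. Since $\dot v+\beta v\in\mathcal C$, variation of constants shows that

$$y(t):=v(t)-e^{-\beta t}v(0)\in\mathcal C.$$

The maps $G_\lambda$ are uniformly Lipschitz, so $\|\dot y-G_{\lambda(t)}(y)\|\le Ce^{-\beta t}\|v(0)\|$. By (22), the function $\chi=(y^\top Qy)^{1/2}$ satisfies $\dot\chi\le-\kappa_2\chi+Ce^{-\beta t}\|v(0)\|$ wherever it is positive. Since $\chi(0)=0$ and $\kappa_2<\beta$, we obtain

$$\|v(t)\|\le Ce^{-\kappa_2t}\|v(0)\|.$$

As in converse theorems for switched systems [18], define $N(v_0):=\sup e^{\kappa_1t}\|v(t)\|$. The supremum is over $t\ge0$ and all switching signals, with $v(0)=v_0$. Then $\|v_0\|\le N(v_0)\le C\|v_0\|$. Because $\kappa_1<\kappa_2$, the supremum can be restricted to a fixed bounded time interval, so $N$ is Lipschitz by Grönwall's inequality. Concatenating signals gives $N(v(t))\le e^{-\kappa_1t}N(v_0)$. Hence, for all $v$ and all $\lambda\in\Lambda$,

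$$\limsup_{\delta\downarrow0}\frac{N(v+\delta G_\lambda(v))-N(v)}{\delta}\le-\kappa_1N(v).\tag{23}$$

*Step 3: the closed loop.* Along (4), write $N=N(\tilde u)$ and $Y=\sqrt W$, and let $D^+$ be the upper right Dini derivative. On a neighborhood of $z^*$ independent of $\eta$, (18) gives $\|\dot u\|\le C\eta(N+Y)$. Shrinking this neighborhood, (18), (23) and (11) give

$$D^+N\le-\eta\frac{\kappa+\kappa_1}{2}N+C\eta Y,\qquad D^+Y\le-\frac{d_3}{2d_2}Y+C\eta(N+Y).$$

At times when $Y=0$, the second inequality follows from $Y\le\sqrt{d_2}\|\tilde x\|$ and $\dot{\tilde x}=-J_h\dot u$. For $U=N+\sqrt\eta\,Y$ and all small $\eta$,

$$D^+U\le-\eta\Big(\frac{\kappa+\kappa_1}2-C\sqrt\eta\Big)N-\Big(\frac{d_3}{2d_2}-C\sqrt\eta-C\eta\Big)\sqrt\eta\,Y\le-\eta\kappa U.$$

For fixed $\eta$, $U$ is locally comparable to $\|z-z^*\|$. The comparison lemma [17] gives (9) with $\omega=\eta\kappa$. ∎

### (g) Proof of Theorem 3.6

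*Step 1: choice of an active set.* Gradients without an argument are evaluated at $u^*$. Since $v^\top H_\lambda v$ is affine in $\lambda$, the value $\mu$ is attained at a unit vector $v\in\mathcal C$ and a vertex $\lambda$ of $\Lambda$. The gradients indexed by the support $K_0$ of $\lambda$ are linearly independent, and

$$\mathcal C=\{y:\nabla g_i^\top y=0\text{ on }K_0,\ \nabla g_i^\top y\le0\text{ on }I\}.$$

The vector $v$ minimizes $y^\top(H_\lambda-\mu\,\mathrm{Id})y$ over this polyhedral cone. Hence there is a vector $\pi$, supported in $\{i\in I:\nabla g_i^\top v=0\}$ and nonnegative outside $K_0$, with

$$(H_\lambda-\mu\,\mathrm{Id})v+\sum_i\pi_i\nabla g_i=0.\tag{24}$$

Choose such a $\pi$ with the fewest nonzero entries outside $K_0$, and let $K=K_0\cup\operatorname{supp}\pi$. The gradients indexed by $K$ are linearly independent. Otherwise a linear relation among them would involve an index outside $K_0$, and adding a suitable multiple of it to $\pi$ would remove one such entry while keeping the others nonnegative.

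*Step 2: the plant.* Let $x=(y,\zeta)\in\mathcal U\times\mathbb R$ and

$$\dot y=u-y,\qquad\dot\zeta=-\zeta+v^\top(u-y).\tag{25}$$

All eigenvalues of the state matrix equal $-1$, and $h(u)=(u,0)$. Set $\phi=0$ and $\psi(x)=\Phi(y)$. For the state constraints, set $\ell_i(x)=g_i(y)$ if $i\in K$, and $\ell_i(x)=g_i(y)-\zeta$ otherwise. The steady-state problem is unchanged, and Assumptions 1–2 hold with $W$ quadratic in $\tilde x$. By MFCQ, (5) is strictly feasible near $z^*$.

*Step 3: a smooth comparison system.* Impose the constraints in $K$ as equalities in (5) and drop the others. The solution $F_K$, given by (12), and its multiplier $\lambda^K$ are $C^2$ functions of $y$ alone near $u^*$. At $y=u^*$ they equal $0$ and $\lambda_K$. Their derivatives $F',\lambda'$ in the direction $v$ are the unique solution of

$$F'+H_\lambda v+\sum_{i\in K}\lambda_i'\nabla g_i=0,\qquad\nabla g_i^\top(F'+\beta v)=0\quad(i\in K).$$

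By (24), $F'=-\mu v$ and $\lambda'=\pi_K$.

Consider (25) with $\dot u=\eta F_K(y)$, and let $s>0$ solve $s(1+s)=-\eta\mu$. Direct substitution shows that the linearization $B$ at $z^*$ has the eigenvalue $s$, with eigenvector

$$e=\big(v,\ s/(1+s),\ (1+s)v\big)$$

in the coordinates $(y,\zeta,u)$. We claim that this system has a solution with

$$z(t)=z^*+\exp(st)\,e+o(\exp(st))\qquad\text{as }t\to-\infty.\tag{26}$$

We use the classical Lyapunov–Perron argument. Substituting $z=z^*+\exp(st)e+\chi$ gives $\dot\chi=B\chi+\mathcal N(\exp(st)e+\chi)$, where $\mathcal N$ is $C^2$ and vanishes at $0$ together with its derivative. Choose $s'\in(s,2s)$ so that $B-s'\mathrm{Id}$ has no imaginary eigenvalue.

Equip the continuous functions on $(-\infty,t_1]$, $t_1<0$, with the norm $\sup_t\exp(-s't)\|\chi(t)\|$. On the functions of finite norm, the Green's function of $B-s'\mathrm{Id}$ gives a right inverse of $\frac d{dt}-B$, bounded independently of $t_1$. On the unit ball, the nonlinear term has norm $O(\exp((2s-s')t_1))$ and Lipschitz constant $O(\exp(st_1))$. For sufficiently negative $t_1$, the contraction principle yields $\chi$, which proves (26).

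*Step 4: the solution (26) solves the closed loop.* We check (10) along it. The multiplier is

$$\lambda^K=\lambda_K+\exp(st)\pi_K+o(\exp(st)),$$

which is positive for sufficiently negative $t$. For $i\in I\setminus K$,

$$\nabla g_i(y)^\top F_K(y)+\beta\big(g_i(y)-\zeta\big)=\exp(st)\Big[(\beta-\mu)\nabla g_i^\top v-\frac{\beta s}{1+s}+o(1)\Big].$$

This is negative for sufficiently negative $t$, because $\nabla g_i^\top v\le0$. Constraints outside $I$ hold strictly near $z^*$. Thus $F_\beta=F_K$ along (26) for all sufficiently negative $t$. The closed loop therefore has a nonconstant solution that tends to $z^*$ in backward time, so $z^*$ is unstable. ∎

## V. Representative Examples

*A degenerate nonconvex problem.* Let $\dot x=-x+u+w$ in $\mathbb R^2$, with $|w_i|\le1/4$ and $\mathcal U_c=[-1,1]^2$ described by four affine constraints. For $0<\epsilon<1$, take

$$\phi=0,\qquad\psi(x)=\tfrac\epsilon2\|x\|^2+x_1x_2,\qquad\ell(x)=(-x_1,\,-x_2,\,-x_1-x_2).$$

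At every feasible steady state $x\ne0$, the direction $-x$ is a feasible descent direction. So $u^*=-w$ is the only KKT point. There, three constraints are active, all multipliers vanish, and the Hessian is indefinite. All three regularity conditions of [1] thus fail. However, $A$ is constant, $\mathcal C=\mathbb R^2_{\ge0}$, and $\mu=\epsilon$.

Take $W=\|\tilde x\|^2$, $\rho=1/4$ and $\beta=4$. Assumption 3 holds with $\theta=(\frac34,\frac34)-u$. The point $u+F_\beta/\beta$ is the projection of $u-\nabla\psi(x)/\beta$ onto the box $\prod_i[\max\{-1,u_i-x_i\},1]$. Hence we may take $\ell_F=6$ and $M_F=8\sqrt2$. Also $d_1=d_2=1$, $d_3=d_4=2$, $\Gamma=2$ and $\sigma=1$. Theorem 3.4 gives exponential convergence on all of $\Omega$ for every $\eta<1/66$, whatever the values of $\epsilon$ and $w$ in the stated ranges.

*Sharpness of the rate.* Let $\gamma(u)=(-u,u-1)$, $\phi(u)=\mu u^2/2$ with $\mu>0$, and $\psi=0$, with no state constraints. Then $\dot u=-\eta\min\{\beta,\mu\}u$ on $\mathcal U_c=[0,1]$. So the value $\min\{\beta,\mu\}$ in Theorem 3.5 cannot be increased in general.

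*Failure without constant rank.* On $\mathcal U_c=[-1,1]^2$, consider

$$\min\ u_2\quad\text{s.t.}\quad u_1^2-u_2\le0,\qquad-u_1^2-u_2\le0.$$

The second constraint is redundant, the origin is the only KKT point, and $u_2\ge\frac12\|u\|^2$ on the feasible set. The multiplier $(0,1)$ and the critical direction $(1,0)$ give $\mu=-2$. The construction in Theorem 3.6 yields

$$\dot y=u-y,\quad\dot\zeta=-\zeta+u_1-y_1,\quad\psi=y_2,\quad\ell=(y_1^2-y_2-\zeta,\ -y_1^2-y_2).$$

Assumptions 1–3 hold for small $\rho$, with $\theta=(u_1/2,1/2)-u$. The origin is asymptotically stable for the plant-free flow $\dot u=\bar F(u)$, by Lemma 4.1 and (16) with $\tilde x=0$; that case does not use Assumption 4. Yet the closed loop is unstable for every $\beta>0$ and $\eta>0$. The plant's lag relaxes the first constraint at first order, so the controller follows the second one, whose curvature is negative. Parts (ii)–(iv) of Theorem 3.4 therefore fail without Assumption 4.

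## VI. Conclusions

For the controller of [1], under strict feasibility, constant rank at the equilibria, and an explicit gain bound, all trajectories in $\Omega$ approach the KKT set. For $C^2$ data, exponential stability is then equivalent to quadratic growth. Without constant rank, the plant can select an unfavorable multiplier, and lowering the gain need not restore stability. In that setting our results leave three cases undecided: $\mu=0$; $\mu<0$ with active input constraints; and $\mu>0$ with small $\beta$ when $\mathcal C$ is not a subspace. As in [1], the disturbance is constant and state constraints are enforced only at steady state. Time-varying disturbances are a natural next step.

## References

[1] Y. Chen, L. Cothren, J. Cortés, and E. Dall'Anese, "Online regulation of dynamical systems to solutions of constrained optimization problems," arXiv:2311.18020, 2023.

[2] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Automatic Control*, vol. 69, no. 6, 2024.

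[3] Z. Ren, B. Liu, L. Wang, H. Su, and G. Shi, "Safe output-regulation flows for constrained optimization via control barrier functions," arXiv:2611.07436, 2026.

[4] "Safe gradient flows for mean-covariance optimization," arXiv:2612.20354, 2026.

[5] V. Häberle, A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Non-convex feedback optimization with input and output constraints," arXiv:2004.06407, 2020.

[6] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese, "Optimal power flow pursuit via feedback-based safe gradient flow," arXiv:2312.12267, 2023.

[7] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Automatic Control*, vol. 66, no. 2, pp. 611–624, 2021.

[8] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964, 2024.

[9] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928, 2026.

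[10] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.

[11] R. Fletcher, "An exact penalty function for nonlinear programming with inequalities," *Mathematical Programming*, vol. 5, pp. 129–150, 1973.

[12] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in *IEEE Conf. Decision and Control*, 2013.

[13] E. M. Gafni and D. P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM J. Control and Optimization*, vol. 22, no. 6, 1984.

[14] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[15] S. Scholtes, *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, no. 4, 1952.

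[17] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[18] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, no. 1, 1989.
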